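# Radial and vortex excited states of repulsive Bose–Einstein condensates in a harmonic trap: uniqueness and ordering by the radial Morse index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xie and Yuan [1] asked whether the index-$k$ excited state of a Bose–Einstein condensate is the $k$-th state in the order of energies and in the order of chemical potentials. We prove that both statements hold within rotational symmetry classes, for a repulsive condensate in an isotropic harmonic trap and at every interaction strength. The classes are the radial states in two and three dimensions and the planar vortex states of any fixed charge. In each class, the Gross–Pitaevskii energy has exactly one pair of normalized critical points with $k$ nodes. With respect to real perturbations of the radial profile, this pair is nondegenerate and has Morse index $k$. Its energy and chemical potential increase strictly with $k$. As an application, a sufficiently damped self-consistent field iteration converges to the $k$-th state from every square-integrable radial initial density.

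**Keywords:** Bose–Einstein condensates, excited states, constrained saddle points, Morse index, uniqueness

## 1. Introduction

A Bose–Einstein condensate (BEC) in an isotropic trap has stationary states that vanish on concentric circles or spheres. They are known as ring dark solitons, with or without a central vortex, and as spherical shell solitons [2, 3, 4]. They are saddle points of the Gross–Pitaevskii (GP) energy under the normalization constraint. In computations they are usually labelled by their number of nodes and followed from the noninteracting limit. Whether this label determines the state, and whether the branches can fold or exchange their order, are global questions that perturbation theory does not answer.

Liu, Xie and Yuan [1] introduced the constrained gentlest ascent dynamics (CGAD), which selects excited states by their Morse index; see also [5, 6]. They asked whether the index-$k$ states $\phi_k$ satisfy

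$$E(\phi_0)<E(\phi_1)<E(\phi_2)<\cdots,\qquad \mu(\phi_0)<\mu(\phi_1)<\mu(\phi_2)<\cdots, \tag{1.1}$$

where $E$ is the energy and $\mu$ the chemical potential. They analyzed the linear problem and examined the nonlinear one numerically. In dimension $d\ge2$, multiple eigenvalues make the indices skip values even without interaction. It is therefore natural to pose the question within a symmetry class.

For repulsive interactions, uniqueness of the nodeless state is classical [7, 8]. Existence and variational characterizations of higher solutions of such problems were studied by Heinz [9] and Weth [10]. Pelinovsky [11] constructed locally unique one-dimensional excited states in the Thomas–Fermi limit. For attractive interactions, Tang [12] proved uniqueness of radial nodal solutions without a trap, and Chen and Wang [13] treated the harmonic trap at zero frequency. These uniqueness theorems fix the chemical potential. Under a normalization constraint one must also show that the mass is monotone along each branch, and (1.1) further requires a comparison between different branches. To our knowledge, none of these three properties was known for the repulsive nodal states in two or three dimensions.

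In this paper we establish all three for the isotropic harmonic trap and every repulsive interaction strength. The result covers radial states for $d=2,3$ and vortex states of every charge for $d=2$. In each class, the number of nodes, the radial Morse index, the rank in energy and the rank in chemical potential coincide, and each determines the state up to sign (Theorem 5.1). We also obtain an iteration whose limit does not depend on the initial density (Theorem 5.3).

Following Lassoued and Mironescu [14], we divide an excited state by the nodeless solution with the same chemical potential. After a change of variable, the quotient is a Duffing oscillator with variable friction. We show that the friction decreases with the radius. Nondegeneracy then follows by comparing the linearized solution with the derivative of the solution, a familiar device for scalar equations (see, e.g., [15]). The main new ingredient is that the level sets of the friction move apart as the chemical potential increases. This fact controls the mass both along a branch and between branches.

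Section 2 fixes the setting, and Section 3 studies the friction. Nondegeneracy and the two mass inequalities are proved in Section 4 and applied to excited states in Section 5. Section 6 contains concluding remarks. The ground state estimates and two calculations are given in the appendices.

## 2. Symmetric stationary states and Morse indices

Throughout the paper, $\beta\ge0$, $r=|\mathbf x|$, $n=d-1$, and

$$\text{either}\quad d=2,\ m\in\{0,1,2,\dots\},\qquad\text{or}\quad d=3,\ m=0. \tag{2.1}$$

The GP energy is

$$E(\phi)=\int_{\mathbb R^d}\Big(\frac12|\nabla\phi|^2+\frac12r^2|\phi|^2+\frac\beta2|\phi|^4\Big)d\mathbf x .$$

Let $X$ be the real Hilbert space of functions $\phi(r)e^{im\vartheta}$ with real profile and $\|\phi\|_X^2=\int(|\nabla\phi|^2+r^2|\phi|^2)<\infty$. Here $\vartheta$ is the polar angle, and the phase factor is absent if $m=0$. We identify a function with its profile. The space $X$ embeds compactly in $L^2\cap L^4$. Write $\|\cdot\|$ for the $L^2$ norm and set $S=\{\phi\in X:\|\phi\|=1\}$.

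**Definition 2.1.** A *stationary state* is a critical point of $E$ on $S$, that is, a solution $\phi\in S$ of

$$-\tfrac12\Delta\phi+\tfrac12r^2\phi+\beta|\phi|^2\phi=\mu\phi,\qquad \mu=\mu(\phi)=E(\phi)+\tfrac\beta2\textstyle\int|\phi|^4 . \tag{2.2}$$

Its *nodes* are the zeros of its profile in $(0,\infty)$. Its *radial Morse index* is the number of negative eigenvalues of the form $E''(\phi)-2\mu$ on $\{v\in X:v\perp\phi\}$. It is *nondegenerate* if this restricted form has trivial kernel.

For real radial $\rho\in L^2$, consider $H_\rho=-\frac12\Delta+\frac12r^2+\beta\rho$ with form domain $X$. Its eigenvalues are simple, because the Wronskian of two eigenfunctions with the same eigenvalue is constant and integrable. Denote them by $\epsilon_0[\rho]<\epsilon_1[\rho]<\cdots$, with normalized eigenfunctions $\varphi_k[\rho]$. Up to the choice of sign, these depend smoothly on $\beta\rho\in L^2$.

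By Sturm's oscillation theorem, a stationary state has $k$ nodes exactly when $\mu=\epsilon_k[|\phi|^2]$. The min–max principle, applied with the first $k+1$ eigenfunctions of $H_0$, gives

$$\tfrac12\|\varphi_k[\rho]\|_X^2\le\epsilon_k[\rho]\le C_k(1+\beta)\qquad\text{if }\rho\ge0,\ \textstyle\int\rho=1. \tag{2.3}$$

For $\beta>0$, put $u=\sqrt{2\beta}\,\phi$ and $\lambda=2\mu$. Then (2.2) becomes

$$-u''-\frac nr u'+Vu+u^3=\lambda u,\qquad V=r^2+\frac{m^2}{r^2}. \tag{2.4}$$

A solution with $k$ nodes has $\lambda>\lambda_k:=d+2m+4k$. We call a nonzero solution $u\in X$ *nodal* if $k\ge1$. The form in Definition 2.1 is that of the operator

$$L=-\partial_r^2-\frac nr\partial_r+V+3u^2-\lambda .$$

We write $\langle u,v\rangle=\int_0^\infty uv\,r^ndr$, and set $N(u)=\langle u,u\rangle$ and $U(u)=\langle u^2,u^2\rangle$.

We use the following standard endpoint behaviour, which comes from elliptic regularity and asymptotic integration [16, Ch. XI]. If $0\ne v\in X$ solves (2.4) or $Lv=0$, then $r^{-m}v$ is smooth, even and nonzero at $r=0$, and

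$$v\sim Cr^{(\lambda-d)/2}e^{-r^2/2},\quad C\neq0,\qquad v'/v=-r+O(1/r)\qquad(r\to\infty). \tag{2.5}$$

## 3. The ground state and an associated oscillator

### 3.1. Properties of the ground state

For $\lambda>\lambda_0$, let $\eta\in X$ be the unique positive solution of (2.4) [7, 8]. Its operator $L$ is positive definite. Hence $\eta$ is smooth in $\lambda$, and $\partial_\lambda\eta=L^{-1}\eta>0$ by the maximum principle. Define

$$f=-\eta'/\eta,\qquad F=rf,\qquad g=\partial_\lambda\eta/\eta>0 .$$

A dot will always denote $r\partial_r$. Equation (2.4) and its $\lambda$-derivative read

$$\dot F=F^2-(n-1)F+r^2(\lambda-r^2-\eta^2)-m^2,\qquad (r^n\eta^2g')'=r^n\eta^2(2\eta^2g-1). \tag{3.1}$$

The function $F$ is smooth and even, with $F(0)=-m$. At infinity, $F=r^2+O(1)$ and $\dot F=O(r^2)$.

If $u$ solves (2.4) and $\psi\in X$ solves $L\psi=u$, then $\psi/\eta$ is smooth and even, and

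$$(\psi/\eta)'=O(1/r)\qquad(r\to\infty). \tag{3.2}$$

Indeed, the Wronskian $r^n\eta^2(\psi/\eta)'$ is integrable and its derivative is $O(r^n\eta^2)$. In particular, $g'=O(1/r)$.

**Lemma 3.1.** *The following hold for $r>0$.*

1. *$f>-m/r$ and $f'>0$.*
2. *$\dot Fg+(1-F)\dot g>0$.*
3. *$g'^2\le2g$.*
4. *If $m=0$, then $f<r$, $g'>0$ and $2\lambda g>1$.*
5. *If $d=2$, $m=0$ and $\lambda\ge6$, then $f/r\le(3+r^2)/8$.*
6. *If $d=3$ and $\lambda\ge7$, then $g'\le3r/4$.*

The proof is in Appendix A. The log-concavity in part 1 is of a well-known type [17]. The thresholds in parts 5 and 6 equal $\lambda_1$, so these parts apply whenever a nodal solution exists.

### 3.2. Reduction to an oscillator

Let $u$ solve (2.4) and set $w=u/\eta$. Introduce the variable $s$ by $ds=\eta\,dr$, so that $v_s=v'/\eta$. We continue to label points by $r$. With $\sigma=r^n\eta^3$, we obtain

$$w_{ss}+\gamma w_s+w-w^3=0,\qquad \gamma=\frac{\sigma_s}{\sigma}=\frac{n-3F}{r\eta}, \tag{3.3}$$

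and the equation for $g$ becomes

$$(\sigma g_s)_s=\sigma(2g-\eta^{-2}). \tag{3.4}$$

Put $\Gamma=-\gamma_s$ and $R=r^2\eta^2\Gamma$. Since $\dot F=F+r^2f'>F$,

$$R=3\dot F+(n-3F)(1-F)>3F^2-nF+n\ge n-\frac{n^2}{12}>0. \tag{3.5}$$

Thus the friction $\gamma$ is strictly decreasing. It is positive near $0$ and negative near infinity, so it has exactly one zero, $r_0$.

### 3.3. Stretching of the friction

At fixed $r$, we have $\partial_\lambda\gamma=3g_s-\gamma g$. Define $\delta$ and $\kappa$ by

$$\Gamma\delta=3g_s-\gamma g,\qquad \kappa=g+\delta_s. \tag{3.6}$$

As $\lambda$ increases, a level set of $\gamma$ moves with radial velocity $\delta/\eta$. The $s$-distance between neighbouring level sets changes at the relative rate $\kappa$.

To determine the sign of $\kappa$, set

$$a=\frac{\delta}{r\eta}=\frac{3\dot g-(n-3F)g}{R},\qquad y=g+(1-F)a,\qquad z=g-Fa. \tag{3.7}$$

These functions are smooth at $0$ and grow at most polynomially at infinity. Since $Ry=3[\dot Fg+(1-F)\dot g]$, Lemma 3.1(2) gives

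$$y>0\ \text{ for } r>0,\qquad y(0)=0. \tag{3.8}$$

**Lemma 3.2.** *Let $c=\frac23n(2n-3)+6m^2$ and*

$$P=\frac{2n\lambda}{r^2}+6-2n+\frac{(9-n)c}{3r^4},\qquad Q=\frac{2n(9-n)\lambda}{3r^2}+\frac{2(n+3)^2}{3}+\frac{(9-n)(15-n)c}{9r^4}.$$

*Set $T=R\kappa/r^2$ and $\Sigma=Py-24z$. Then*

$$\dot y=(1-F)\kappa-\Big(1-\frac n3\Big)y,\qquad \dot z=\frac n3y-F\kappa, \tag{3.9}$$

$$T=\Big(6r^2-\frac c{r^2}\Big)y+(6\lambda-12r^2)z-3, \tag{3.10}$$

$$\dot T=bT+r^2\Sigma,\qquad \dot\Sigma=\big[P(1-F)+24F\big]\kappa-Qy, \tag{3.11}$$

*where $b$ is continuous on $(0,\infty)$ and $b\sim2r^2$ at infinity.*

The calculation is given in Appendix B.

**Theorem 3.3.** *If $\lambda\ge\lambda_1$, then $\kappa>0$ on $(0,\infty)$.*

*Proof.* We first show that, at any point,

$$T\le0\ \text{ and }\ \Sigma=0\quad\Longrightarrow\quad\dot\Sigma<0. \tag{3.12}$$

Where $\Sigma=0$, we have $y[P(1-F)+24F]=24[(1-F)z+Fy]=24g$. Hence $\dot\Sigma=24g\kappa/y-Qy$ there, and (3.12) holds wherever $Q>0$. This covers all $r$ if $d=3$ or $m\ge1$, because then $c>0$.

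For $d=2$ and $m=0$,

$$P=\frac{2}{r^4}\Big(\lambda r^2+2r^4-\frac89\Big),\qquad Q=\frac{16}{3r^4}\Big(\lambda r^2+2r^4-\frac{14}9\Big).$$

It suffices to show that $T>0$ at any point where $Q\le0$ and $\Sigma=0$. At such a point, $\lambda r^2\le14/9$ and $P\le4/(3r^4)$. Also $r^2<1/4$, since $\lambda\ge6$. By (3.10),

$$T/3=\varrho y+(2\lambda-4r^2)z-1,\qquad \varrho:=2r^2+\frac2{9r^2}>\frac{25}{18}.$$

If $a\le0$, then $z\ge g>1/(2\lambda)$. Moreover, $\Sigma=0$ gives $y\ge18r^4z$, so $\varrho y\ge4r^2z$. Thus $T>0$.

If $a>0$, write

$$T/3=(2\lambda g-1)+(\varrho-4r^2)g+\big[\varrho-F(\varrho+2\lambda-4r^2)\big]a .$$

The first two terms are positive. So is the third, because Lemma 3.1(5) gives

$$F(\varrho+2\lambda-4r^2)\le\frac fr\Big(2\lambda r^2+\frac29\Big)\le\frac{13}{32}\cdot\frac{10}3<\frac{25}{18}.$$

This proves (3.12).

Suppose now that $T(r_1)\le0$ for some $r_1>0$. By (3.11), $T$ multiplied by a positive integrating factor has a derivative of the same sign as $\Sigma$.

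If $\Sigma(r_1)\le0$, then $T<0$ and $\Sigma<0$ for all $r>r_1$. Indeed, this holds just to the right of $r_1$, $T$ stays negative while $\Sigma$ does, and (3.12) prevents $\Sigma$ from returning to zero. Hence $\dot T\le bT$, and $|T|$ grows faster than any power of $r$. This contradicts (3.10).

If $\Sigma(r_1)>0$, the same argument run backwards gives $T<0<\Sigma$ on $(0,r_1)$. Near the origin $1-F>0$, so (3.9) gives $\dot y<0$ there. This contradicts (3.8). ∎

## 4. Nondegeneracy and monotonicity of the mass

In this section $\lambda>\lambda_1$.

### 4.1. Invariant cones and nondegeneracy

The quantity $\sigma^{-1}\int\sigma\,ds$ is $O(r\eta)$ near $0$ when the integral starts at $0$. It is $O(\eta/r)$ near infinity when the integral starts at infinity. Contraction in the corresponding Volterra equation therefore gives, at either endpoint, a unique local solution of (3.3) with $w\to\alpha$ and $\sigma w_s\to0$. Denote it by $w^-(\cdot;\alpha)$ at $0$ and by $w^+(\cdot;\alpha)$ at infinity. These solutions are smooth in $\alpha$. Their derivatives $w_s$ satisfy the two bounds just stated, so $\gamma w_s$ and $w_{ss}$ are bounded. The same construction applies to the linearized equation

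$$\chi_{ss}+\gamma\chi_s+(1-3w^2)\chi=0. \tag{4.1}$$

The function $h=w_s^2+w^2-w^4/2$ satisfies $h_s=-2\gamma w_s^2$. For $0<\alpha<1$, it starts below $1/2$ and decreases towards $r_0$ from either side. Thus $w^-$ exists on $(0,r_0]$, $w^+$ exists on $[r_0,\infty)$, and $|w^\pm|<1$.

If $u$ is nodal, then by (2.5) the quotient $w=u/\eta$ has finite nonzero limits at both ends, and $\sigma w_s\to0$ there. Moreover, $|w|\le1$. For on a component of $\{w>1\}$, the function $\sigma w_s$ would increase strictly from a nonnegative to a nonpositive value, and likewise for $-w$. Uniqueness excludes $|w|=1$, also at the endpoints. Hence, up to sign, $w$ coincides on each side of $r_0$ with one of the solutions $w^\pm(\cdot;\alpha)$, $0<\alpha<1$.

For a pair of functions $(\chi,\pi)$, define

$$A=\sigma(w_s\chi-w\pi),\qquad B=\sigma(w_s\pi-w_{ss}\chi),\qquad D=\sigma(w_s^2-ww_{ss}).$$

Let $\chi^-$ and $\chi^+$ be the solutions of (4.1) with $\chi\to\operatorname{sign}w$ and $\sigma\chi_s\to0$ at $0$ and at infinity, respectively. Write $A^\pm,B^\pm$ for the quantities associated with $(\chi^\pm,\chi^\pm_s)$.

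**Lemma 4.1.** *Let $0<\alpha<1$. For $w=w^-$ on $(0,r_0]$, we have $D>0$ and $A^-<0<B^-$. For $w=w^+$ on $[r_0,\infty)$, we have $D>0$, $A^+>0$ and $B^+>0$. If $w=u/\eta$ with $u$ nodal, all these inequalities hold on $(0,\infty)$.*

*Proof.* Differentiating (3.3) gives $w_{sss}+\gamma w_{ss}+(1-3w^2)w_s=\Gamma w_s$. Consequently,

$$D=\sigma\big(w_s^2+\gamma ww_s+w^2(1-w^2)\big),\qquad D_s=-\sigma(2w^2+\Gamma)ww_s. \tag{4.2}$$

On $(0,r_0]$, the first formula gives $D>0$ wherever $ww_s\ge0$. On a maximal interval where $ww_s<0$, the second shows that $D$ increases from a nonnegative value. The argument on $[r_0,\infty)$ is the same with the direction reversed.

For a solution of (4.1) and $\pi=\chi_s$, we have $D\chi=Bw+Aw_s$ and

$$A_s=-2\sigma w^3\chi,\qquad B_s=-\sigma\Gamma w_s\chi. \tag{4.3}$$

This is a linear system for $(A,B)$. Its off-diagonal coefficients, $-2\sigma w^4/D$ and $-\sigma\Gamma w_s^2/D$, are nonpositive. Thus $\{A<0<B\}$ is invariant forwards and $\{A>0,\,B>0\}$ is invariant backwards.

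Both $A$ and $B$ tend to zero at the starting endpoint, and $w\chi>0$ near it. Also $ww_s<0$ near $0$ and $ww_s>0$ near infinity. By (4.3), the solutions start in the respective cones. ∎

**Corollary 4.2.** *For every nonzero solution $u\in X$ of (2.4), the operator $L$ is invertible.*

*Proof.* This is known for $u=\pm\eta$. If $u$ is nodal and $Lv=0$ with $v\ne0$, then $v/\eta$ is a multiple of both $\chi^-$ and $\chi^+$. Its product $AB$ would be both negative and positive. ∎

### 4.2. The mass along a branch

**Lemma 4.3.** *Let $w$ solve (3.3), let $\varepsilon\in\{0,1\}$, and suppose that*

$$\chi_s=\pi+\varepsilon gw_s,\qquad \pi_s=-\gamma\pi-(1-3w^2)\chi+\varepsilon(gw_{ss}-\Gamma\delta w_s). \tag{4.4}$$

*Define*

$$\begin{aligned}
Z&=-\delta B+\sigma\big[g(w\pi-2w_s\chi)-g_sw\chi\big],\\
I&=\eta^{-2}gw^2+g^2w^2(1-w^2)+4gg_sww_s+(2g^2-\Gamma\delta^2)w_s^2,\\
Y&=gD+\sigma\big(gw_s^2+g_sww_s+\tfrac12\eta^{-2}w^2\big).
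\end{aligned}$$

*Then*

$$\sigma\eta^{-2}w(\chi+\varepsilon gw)=\kappa B+\varepsilon\sigma I+Z_s, \tag{4.5}$$

$$\sigma I=\kappa Y+\tfrac12\sigma\eta^{-2}\big(y+(n-1)a\big)w^2-(\delta Y)_s. \tag{4.6}$$

The proof is in Appendix C.

**Theorem 4.4.** *Every nonzero solution $u\in X$ of (2.4) satisfies $\langle u,L^{-1}u\rangle>0$.*

*Proof.* For $u=\pm\eta$, and any $\lambda>\lambda_0$, this follows from $g>0$. Let $u$ be nodal. By Corollary 4.2 it lies on a smooth local branch, with $\partial_\lambda u=L^{-1}u$. At fixed $r$, put $\chi=\partial_\lambda w$ and $\pi=\partial_\lambda(w_s)$. Then $L^{-1}u=\eta(\chi+gw)$, and differentiation of (3.3) gives (4.4) with $\varepsilon=1$.

By (3.2) and the bounds in Section 4.1, every boundary term below is $O(r^n\eta^2)$ at $0$ and $O(r^C\eta^2)$ at infinity, for some $C$. These terms therefore vanish, and the integrals converge absolutely. Integrating (4.5) gives

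$$\langle u,L^{-1}u\rangle=\int\kappa B\,ds+\int\sigma I\,ds. \tag{4.7}$$

*Step 1: the first integral is positive.* Set $(\tilde\chi,\tilde\pi)=(\chi+\delta w_s,\ \pi+\delta w_{ss})$. This pair has the same $B$ as $(\chi,\pi)$; call its other coordinate $\tilde A$. It satisfies

$$\tilde\chi_s=\tilde\pi+\kappa w_s,\qquad\tilde\pi_s=-\gamma\tilde\pi-(1-3w^2)\tilde\chi+\kappa w_{ss}.$$

The Wronskians $W^\pm=\sigma(\tilde\chi\chi^\pm_s-\tilde\pi\chi^\pm)$ therefore satisfy $W_s^\pm=\kappa B^\pm>0$, by Theorem 3.3 and Lemma 4.1. Since $W^-(0)=W^+(\infty)=0$, we have $W^->0>W^+$.

Algebraically, $DW^\pm=\tilde AB^\pm-BA^\pm$. Eliminating $\tilde A$ gives

$$B\,(A^+B^--A^-B^+)=D\,(B^+W^--B^-W^+)>0 .$$

The bracket on the left is positive by Lemma 4.1. Hence $B>0$.

*Step 2: the second integral is nonnegative.* Lemma 3.1(3) says that $g_s^2\le2g\eta^{-2}$, so $Y\ge gD>0$. If $d=2$, then $n=1$, and the claim follows by integrating (4.6).

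Let $d=3$. On each component of $\{a>0\}$, the function $\delta Y$ vanishes at both ends. By (4.6), the integral of $\sigma I$ over that component is positive.

On $\{a\le0\}$, we use (3.5) and (3.7), together with $F>0$ and $\dot g>0$:

$$R|a|=(2-3F)g-3\dot g\le(2-2F)g\le Rg .$$

Thus $|a|\le g$, and $\Gamma\delta^2=Ra^2\le g(2g-3\dot g)$. By Lemma 3.1(4) and (6),

$$I\ge g\Big[\big(\eta^{-1}w+2g'w_s\big)^2+g'(3r-4g')w_s^2\Big]\ge0$$

on this set. ∎

### 4.3. The mass on different branches

For a nodal solution $u$, let $h_0(u)>0$ be the value of $h$ at $r_0$.

**Theorem 4.5.** *Let $u$ and $\tilde u\ne\pm u$ be nodal solutions of (2.4) with the same $\lambda$. Then $h_0(u)\ne h_0(\tilde u)$. If $h_0(u)>h_0(\tilde u)$, then*

$$N(u)-N(\tilde u)>\tfrac32\,g(r_0)\big(U(u)-U(\tilde u)\big). \tag{4.8}$$

*Proof.* Consider the families $w^\pm(\cdot;\alpha)$, $0<\alpha<1$, for which $\partial_\alpha w^\pm=\chi^\pm$. Since $\gamma(r_0)=0$, we have $\sigma\,\partial_\alpha h=2B^\pm>0$ at $r_0$. Hence $|w(0)|$ and $|w(\infty)|$ are both strictly increasing functions of $h_0(u)$. In particular, $h_0(u)$ determines $u$ up to sign.

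Put $\ell=w_s^2-w^2+w^4/2$ and $J=\sigma(-\delta h+2gww_s-g_sw^2)\big|_{r=r_0}$. Along either family,

$$\partial_\alpha(\sigma\ell)=2(\sigma w_s\chi)_s,\qquad \partial_\alpha J=2\big(Z+3g\sigma w_s\chi\big)\big|_{r=r_0}.$$

Let $\Omega^-=(0,r_0)$ and $\Omega^+=(r_0,\infty)$. With $w=w^\pm(\cdot;\alpha)$, define

$$M^\pm(\alpha)=\int_{\Omega^\pm}\sigma\big(\eta^{-2}w^2+3g(r_0)\ell\big)ds\ \pm J .$$

Identity (4.5) with $\varepsilon=0$ gives

$$\partial_\alpha M^\pm=2\int_{\Omega^\pm}\kappa B^\pm ds>0 .$$

For a nodal solution, the two terms $\pm J$ cancel, because $J$ is even in $w$. Multiplying (3.3) by $\sigma w$ and integrating gives $\int\sigma\ell\,ds=-U(u)/2$. Therefore

$$N(u)-\tfrac32g(r_0)U(u)=M^-(|w(0)|)+M^+(|w(\infty)|),$$

and (4.8) follows. ∎

## 5. Applications to excited states of BECs

### 5.1. Classification and ordering

**Theorem 5.1.** *Assume (2.1) and $\beta\ge0$.*

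*(a) For every $k\ge0$, there is exactly one pair $\pm\phi_k\in S$ of stationary states with $k$ nodes. It depends smoothly on $\beta$. There are no other stationary states in $S$.*

*(b) The state $\phi_k$ is nondegenerate and has radial Morse index $k$.*

*(c) As $\beta$ runs from $0$ to $\infty$, $\mu(\phi_k)$ increases strictly from $\lambda_k/2$ to $\infty$. Thus (2.4) has exactly one pair of solutions in $X$ with $k$ nodes for every $\lambda>\lambda_k$.*

*(d) Both chains of inequalities in (1.1) hold.*

*Proof.* (a), (b). Every stationary state is nondegenerate. For $\beta=0$, this follows from the simplicity of the eigenvalues. For $\beta>0$, a kernel element $v\perp u$ satisfies $Lv=tu$ for some $t\in\mathbb R$. Then $t\langle u,L^{-1}u\rangle=0$, so $t=0$ and $v=0$ by Theorem 4.4 and Corollary 4.2.

Let $\mathcal S_k$ be the set of pairs $(\beta,\phi)$ such that $\phi$ is stationary with $\mu=\epsilon_k[|\phi|^2]$. Every stationary state belongs to one of these sets. By continuity and simplicity of the eigenvalues, each $\mathcal S_k$ is open and closed among all solutions.

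The implicit function theorem makes the projection $\mathcal S_k\to[0,\infty)$ a local diffeomorphism. The projection is also proper. Indeed, for bounded $\beta$, (2.3) bounds $\mu$ and $\|\phi\|_X$, and the compact embedding together with (2.2) gives compactness in $X$.

The projection is therefore a finite covering. Its fibre at $\beta=0$ consists of two points, so every fibre does. The index is $k$ at $\beta=0$, and it is constant along a branch of nondegenerate states.

(c) Along the branch, $u=\sqrt{2\beta}\,\phi_k$ satisfies $\partial_\beta u=\lambda'(\beta)L^{-1}u$. Since $N(u)$ is a positive multiple of $\beta$, Theorem 4.4 gives $\lambda'(\beta)>0$. Moreover, $|u|\le\eta$ and $\eta$ increases with $\lambda$, so bounded $\lambda$ forces bounded $\beta$.

(d) Write $u_k(\lambda)$ for the branch, and $N_k,U_k$ for the values of $N,U$ on it. We claim that

$$N_k(\lambda)>N_{k+1}(\lambda)\qquad\text{for }\lambda>\lambda_{k+1}. \tag{5.1}$$

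For $k=0$, this follows from $|u_1|<\eta$.

Let $k\ge1$. As $\lambda\downarrow\lambda_{k+1}$, the solution $u_{k+1}$ tends to zero and $u_k$ does not. Hence $h_0(u_k)>h_0(u_{k+1})$ initially, and for all $\lambda>\lambda_{k+1}$ by continuity and Theorem 4.5.

Since $Lu=2u^3$, we have $U_k'=4\langle u_k^3,L^{-1}u_k\rangle=2N_k$. Thus (4.8) becomes

$$2(N_k-N_{k+1})=(U_k-U_{k+1})'>3g(r_0)(U_k-U_{k+1}).$$

The difference $U_k-U_{k+1}$ is initially positive, so it stays positive. This proves (5.1).

Each $N_k$ is strictly increasing, so (5.1) gives $\mu(\phi_k)<\mu(\phi_{k+1})$ at equal $\beta>0$. Finally, $\partial_\beta E(\phi_k)=\frac12\int|\phi_k|^4$, and hence $\partial_\beta\big(\beta E(\phi_k)\big)=\mu(\phi_k)$. Thus $E(\phi_k)$ is the mean of $\mu(\phi_k)$ over $[0,\beta]$, which orders the energies. For $\beta=0$, both chains are those of the linear problem. ∎

**Remark 5.2.** By [1, Theorem 4.2], the position component of a linearly stable steady state of the index-$k$ CGAD is a nondegenerate index-$k$ critical point. When the CGAD is run on $S$, that component can therefore only be $\pm\phi_k$.

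### 5.2. A globally convergent iteration

Fix $k\ge0$ and $\beta>0$. Consider the damped self-consistent field iteration

$$\rho^{j+1}=(1-\tau)\rho^j+\tau\,|\varphi_k[\rho^j]|^2 . \tag{5.2}$$

The functional in the next theorem is the GP analogue of the Harris functional [18]. The link between extremal eigenvalues and nonlinear equations was studied in [19].

**Theorem 5.3.** *Assume (2.1) and $\beta>0$. Then*

$$E(\phi_k)=\max\Big\{\epsilon_k[\rho]-\frac\beta2\|\rho\|^2:\ \rho\in L^2\text{ real and radial}\Big\}, \tag{5.3}$$

*and the unique maximizer is $|\phi_k|^2$. Moreover, there is $\tau_0=\tau_0(d,m,k,\beta)\in(0,1]$ with the following property. For $0<\tau\le\tau_0$ and every radial probability density $\rho^0\in L^2$, the iterates (5.2) converge geometrically in $L^2$ to $|\phi_k|^2$.*

*Proof.* Let $\Phi(\rho)=\frac12\|\rho\|^2-\epsilon_k[\rho]/\beta$. Its gradient is $\rho-|\varphi_k[\rho]|^2$. By Theorem 5.1, its only critical point is $\rho_*=|\phi_k|^2$.

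Since $X$ embeds compactly in $L^4$, every $\epsilon_i$ is weakly sequentially continuous on $L^2$. Also $\epsilon_k[\rho]\le C(1+\|\rho\|)$. Hence $\Phi$ is coercive and attains its minimum, necessarily at $\rho_*$. This proves (5.3).

Weak continuity and simplicity bound the gaps around $\epsilon_k[\rho]$ from below on each ball of $L^2$. The profiles $\varphi=\varphi_k[\rho]$ are uniformly bounded there, since $H^2\subset L^\infty$ for $d\le3$. First-order perturbation theory gives

$$\Phi''(\rho)\zeta=\zeta-2\varphi v,\qquad\text{where}\quad (H_\rho-\epsilon_k[\rho])v+\beta\zeta\varphi\in\mathbb R\varphi,\quad v\perp\varphi. \tag{5.4}$$

Thus $\Phi''$ is bounded on balls and is a compact perturbation of the identity.

By (2.3), as $\rho$ ranges over the radial probability densities in $L^2$, the functions $|\varphi_k[\rho]|^2$ lie in a fixed compact subset of $L^2$. Let $K$ bound their norms. The iterates are probability densities and eventually stay in the ball of radius $K+1$. Let $\Lambda\ge1$ bound $\Phi''$ on that ball, and put $\tau_0=1/\Lambda$.

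Since (5.2) is gradient descent for $\Phi$, for all large $j$ we have

$$\Phi(\rho^{j+1})\le\Phi(\rho^j)-\tfrac\tau2\|\nabla\Phi(\rho^j)\|^2 .$$

Hence $\rho^j-|\varphi_k[\rho^j]|^2\to0$. The sequence is therefore precompact, and all its limit points are critical. It follows that $\rho^j\to\rho_*$.

At the minimizer, $\Phi''(\rho_*)\ge0$. If $\Phi''(\rho_*)\zeta=0$, then $\zeta=2\varphi v$, and (5.4) puts $v$ in the kernel of the form in Definition 2.1. By Theorem 5.1(b), $v=0$. Thus $\Phi''(\rho_*)$ is positive definite and $\|\mathrm{Id}-\tau\Phi''(\rho_*)\|<1$, which gives the geometric rate. ∎

## 6. Concluding remarks

For a repulsive condensate in an isotropic harmonic trap, we have classified the radial states in two and three dimensions and the planar vortex states of each charge. Each class consists of one smooth branch, up to sign, for each number of nodes. The branches have no folds or bifurcations within the class, and they never exchange their order in energy or chemical potential. This answers the ordering question of [1] for these classes.

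The index used here counts real perturbations of the radial profile. We make no claim about symmetry-breaking perturbations, dynamical stability, or global convergence of the CGAD itself. The harmonic form of the trap enters through Lemma 3.1 and Theorem 3.3, and it remains to determine which other radial traps have the property $\kappa>0$.

## Appendix A. Proof of Lemma 3.1

We use the following principle. Suppose that $G\to0$ at $0$ and at infinity, that $G'=\omega H$ with $\omega>0$, and that $H'<0$ wherever $G\le0$. Then $G>0$. Otherwise $G$ would have a nonpositive interior minimum, at which $H=0$ and $G''=\omega H'<0$.

*Parts 1, 2 and 4.* By (3.1), each row below satisfies $G'=\omega H$, and $G$ vanishes at both ends. The last two rows are for $m=0$.

| $G$ | $\omega$ | $H$ |
|---|---|---|
| $r^{n+m}\eta\,(f+m/r)$ | $r^{n+m}\eta$ | $\lambda-r^2-\eta^2$ |
| $r^n\eta^2f'$ | $r^n\eta^2$ | $(n/r^2+2\eta^2)f-V'$ |
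| $r^{n-1}\eta^2[\dot Fg+(1-F)\dot g]$ | $r^n\eta^2g$ | $2\lambda-4r^2-(1-F)/g$ |
| $r^n\eta e^{-r^2/2}(r-f)$ | $r^n\eta e^{-r^2/2}$ | $\eta^2+d-\lambda$ |
| $r^n\eta^2g'$ | $r^n\eta^2$ | $2\eta^2g-1$ |

The derivatives $H'$ are, in order,

$$-2r+2\eta^2f,\qquad \Big(\frac n{r^2}+2\eta^2\Big)f'-4\eta^2f^2-\Big(V''+\frac{2nf}{r^3}\Big),$$

$$-8r+\frac{G}{r^n\eta^2g^2},\qquad -2\eta^2f,\qquad 2\eta^2(g'-2fg).$$

The first is negative where $G\le0$, so $f>-m/r$. This gives $V''+2nf/r^3\ge2+(6m^2-2nm)/r^4>0$, and also $f>0$ when $m=0$. Each remaining derivative is therefore negative where its $G\le0$, and all five functions $G$ are positive.

For $m=0$, positivity in the third row near the origin forces $2\lambda g(0)\ge1$. Since $g'>0$, this completes part 4.

*Part 3.* Put $\theta=\eta^2g$ and $p=g'/r$. The equation for $g$ and its derivative are

$$g''+\Big(\frac nr-2f\Big)g'=2\theta-1, \tag{A.1}$$

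$$g'''+\Big(\frac nr-2f\Big)g''=\Big(\frac n{r^2}+2f'+2\eta^2\Big)g'-4f\theta. \tag{A.2}$$

Since $g'\to0$ at both ends, a positive supremum of $g'^2-2g$ would be attained in the interior. There $g''=1$ and $g'g'''\le0$, and (A.1) gives $2fg'=np+2-2\theta$. Multiplying (A.2) by $g'$ and using $f'>0$ and $g'^2>2g$, we obtain

$$g'g'''>n(p-\theta)^2+(4-n)\theta^2-2\theta+2>0,$$

a contradiction.

*Part 5.* For $m=0$, the function $q=f/r$ is smooth and even, with $0\le q\le1$. For $d=2$, (3.1) gives

$$q''+\frac3rq'=2q\big(\lambda-q-r^2(1-q^2)\big)-2 .$$

Suppose that $q-(3+r^2)/8$ has a positive maximum, possibly at $r=0$. There the left side, which is a radial Laplacian in $\mathbb R^4$, is at most $1$. Also $q>3/8$ and $r^2(1-q^2)\le2(8q-3)(1-q)\le25/16$. Hence

$$\frac32\ge q\Big(\frac{71}{16}-q\Big)\ge\frac38\cdot\frac{65}{16}>\frac32,$$

a contradiction.

*Part 6.* The smooth even function $p$ attains a positive maximum, possibly at $r=0$. There $g''=p$, and (A.1) gives $2\theta=1+(3-2F)p$. By (A.2),

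$$0\ge\frac12\Big(p''+\frac4rp'\Big)=p\,(\eta^2+f'-2q+2qF)-q .$$

To conclude that $p\le3/4$, it suffices to show that $\Xi:=\eta^2+f'+2qF-\frac{10}3q$ is positive everywhere. By (3.1),

$$\Xi=\lambda-r^2-\tfrac{16}3q+3r^2q^2 .$$

For fixed $q\in[0,1]$, this expression is affine in $r^2$. It is at least $7-16/3>0$ at $r^2=0$, and at least $1-\frac{16}3q+18q^2>0$ at $r^2=6$. Thus $\Xi>0$ for $r^2\le6$. By its definition, $\Xi>0$ also where $F\ge5/3$.

In the remaining case, $r^2>6$ and $F<5/3$, so $q<F/6$. We have $\eta(0)^2=\lambda-3q(0)\ge4$. Since $f$ increases, $\eta^2\ge4e^{-2F}$. Therefore

$$\Xi>4e^{-2F}-\tfrac13F\big(\tfrac53-F\big)>0,$$

because $te^{-2t}\le1/(2e)$ gives $e^{2F}F(\frac53-F)\le\frac56e^{7/3}<12$. ∎

## Appendix B. Proof of Lemma 3.2

The definitions (3.5)–(3.7) give

$$\kappa=y+\dot a,\qquad z=y-a,\qquad 3(\dot g-\dot Fa)=(n-3F)y. \tag{B.1}$$

Differentiating $y=g+(1-F)a$ and $z=y-a$ yields (3.9).

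Next, differentiating $Ra=3\dot g-(n-3F)g$ gives

$$R\dot a=3(\ddot g-\ddot Fa)+3\dot Fy-(n-3F)(\dot g-\dot Fa).$$

By (3.1),

$$\ddot g=(2F-n+1)\dot g+r^2(2\eta^2g-1),\qquad \ddot F=(2F-n+1)\dot F+r^2\big(2\lambda-4r^2-2\eta^2(1-F)\big).$$

Substituting these and using (B.1), we find

$$R\kappa=\Big[6\dot F+6r^2\eta^2+(n-3F)\Big(2F+2-\frac{4n}3\Big)\Big]y-3r^2\big[1+(2\lambda-4r^2)a\big].$$

The first bracket equals $6r^2(\lambda-r^2)-c$ by (3.1). Putting $a=y-z$ gives (3.10).

Finally, differentiate (3.10) and $\Sigma$, using (3.9). This gives (3.11) with $Q=-\dot P+(1-n/3)P+8n$, which is the stated expression, and with

$$b=\frac{r^2}R\Big[\Big(6r^2-\frac c{r^2}\Big)(1-F)+(12r^2-6\lambda)F\Big].$$

Since $F\sim r^2$ and $R\sim3r^4$ at infinity, $b\sim2r^2$. ∎

## Appendix C. Proof of Lemma 4.3

Let $\varepsilon=0$. By (3.3), (3.4) and (4.3),

$$\begin{aligned}
(-\delta B)_s&=-\delta_sB+\sigma\Gamma\delta\,w_s\chi,\\
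\big[\sigma g(w\pi-2w_s\chi)\big]_s&=\sigma g_s(w\pi-2w_s\chi)+\sigma g\big[(w+w^3)\chi-w_s\pi\big],\\
(-\sigma g_sw\chi)_s&=\sigma(\eta^{-2}-2g)w\chi-\sigma g_s(w_s\chi+w\pi).
\end{aligned}$$

Adding these and using $\Gamma\delta-3g_s=-\gamma g$ gives $Z_s=\sigma\eta^{-2}w\chi-\kappa B$.

For $\varepsilon=1$, the derivative $Z_s$ has one more term. It is the value of the linear functional $Z$ on the source vector $(gw_s,\ gw_{ss}-\Gamma\delta w_s)$, namely

$$\sigma\big[(\Gamma\delta^2-2g^2)w_s^2+g^2ww_{ss}-g(\Gamma\delta+g_s)ww_s\big]=\sigma(\eta^{-2}gw^2-I).$$

This proves (4.5).

For (4.6), use (4.2), (3.4) and $(\sigma\eta^{-2})_s=\sigma\eta^{-2}(n-F)/(r\eta)$ to obtain

$$Y_s=\sigma\Big[\Gamma\delta w_s^2-\Gamma gww_s+\frac{n-F}{2r\eta}\,\eta^{-2}w^2\Big].$$

Therefore

$$\kappa Y-(\delta Y)_s=gY-\delta Y_s=\sigma I-\tfrac12\sigma\eta^{-2}\big(g+(n-F)a\big)w^2 .$$

Since $g+(n-F)a=y+(n-1)a$, this is (4.6). ∎
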